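# Minimax Optimality of Generalized Gaussian Noise under $l_p$ Global Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gaussian (GG) mechanism sanitizes a query of known $l_p$ global sensitivity $\Delta_p$ with noise of density proportional to $\exp(-|y/b|^p)$. We ask whether this pairing of sensitivity and shape is optimal among all mechanisms of $(\epsilon,\delta)$-differential privacy. We answer the question for $1<p\le2$, the range between the Laplace and Gaussian mechanisms. Let $d$ be the dimension of the query, $\epsilon\le1$ and $L=\log(\epsilon/\delta)$. When $L$ and $d/L$ tend to infinity, the minimax expected maximum error is

$$(1+o(1))\,\frac{p\,\Delta_p}{\epsilon}\,L^{1-1/p}\,\min\{L,\log(d/L)\}^{1/p}.$$

It is attained by GG noise of order $p$ with a flat center and softly truncated tails. More strongly, every private mechanism has a data set on which its large errors are, rank by rank, asymptotically at least those of this noise. The same construction is optimal up to a factor depending only on $p$ in all symmetric error norms at once, for every $d$ and every $0\le\delta\le\epsilon/3$. We also express the exact asymptotic mean squared error through a one-dimensional variational problem, and show that GG noise of any other order can lose an unbounded factor.

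## 1 Introduction

A data collector who releases many statistics has to choose how to perturb them. Differential privacy (DP) [1, 2] says which perturbations are permitted, but not which is the most accurate. The two standard choices are Laplace noise calibrated to the $l_1$ global sensitivity (GS) and Gaussian noise calibrated to the $l_2$ GS. Liu [3] placed both in one family, the generalized Gaussian (GG) mechanism, which pairs the $l_p$ GS with noise of order $p$. She also introduced truncated versions, and compared members of the family by their tail probability and dispersion.

Later work has calibrated and compared members of this family. Balle and Wang [4] calibrate the Gaussian mechanism exactly. Vinterbo [5] proposed a dimension-free calibration for general $p$ and has since withdrawn it. Rinberg et al. [6] study numerical accounting and private learning, and Zhang et al. [7] select the order numerically.

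Optimality beyond the family is understood in other settings. Hardt and Talwar [8] treat pure DP with Euclidean error, and Geng et al. [13] treat scalar queries. For $l_\infty$ GS, the order of the maximum error was settled through the work of Steinke and Ullman [9], Ganesh and Zhao [10], Dagan and Kur [11], and Ghazi et al. [12]. For $l_2$ GS and mean squared error (MSE), asymptotic optimality results for Gaussian noise are given in [14, 15]. For general sensitivity sets, Gaussian noise is optimal up to powers of $\log d$ and $\log(1/\delta)$ [16, 17]. Those factors are the ones in which the GG mechanisms of orders between 1 and 2 differ, so the general bounds cannot choose among them.

In this paper, we determine the best accuracy that any mechanism can achieve under $l_p$ GS for $1<p\le2$. We show that privacy itself imposes GG tails of order $p$, with an explicit scale, even on mechanisms that are biased, correlated or data dependent. We then construct a GG mechanism that meets the bound. This gives the minimax maximum error with its exact constant, which to our knowledge is new even for $p=2$. It also gives the minimax rate in every symmetric norm, down to $\delta=0$. A variant of the lower bound gives the exact asymptotic MSE.

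Section 2 presents the lower bound, the mechanism and the minimax maximum error. Section 3 treats other measures of error. Section 4 compares the optimum with the unmodified GG mechanisms, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Optimality of the Generalized Gaussian Shape

### 2.1 differential privacy and minimax error

Two data sets are neighbors if one is obtained from the other by adding a record. A mechanism $\mathcal R$ satisfies $(\epsilon,\delta)$-DP if

$$\Pr(\mathcal R(\mathbf x)\in Q)\le e^\epsilon\Pr(\mathcal R(\mathbf x')\in Q)+\delta$$

for all neighbors $\mathbf x,\mathbf x'$ and all events $Q$. A query $\mathbf s$ with values in $\mathbb R^d$ has $l_p$ GS at most $\Delta_p$ if $\|\mathbf s(\mathbf x)-\mathbf s(\mathbf x')\|_p\le\Delta_p$ for all neighbors. The error is $Z=\mathcal R(\mathbf x)-\mathbf s(\mathbf x)$, and $|Z|_{(1)}\ge\dots\ge|Z|_{(d)}$ are its sorted absolute coordinates.

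Throughout, $1<p\le2$, $q=p/(p-1)$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/3$. We write

$$L=\min\{\log(\epsilon/\delta),\,d\},\qquad T=\min\{L,\,\log(d/L)\},$$

$$t_i=\min\{\log(d/i),\,T\},\qquad b_*=p\,\Delta_pL^{1/q}/\epsilon .$$

Thus $L\ge1$ and $\delta\le\epsilon e^{-L}$. The limit $T\to\infty$ means that $L\to\infty$ and $d/L\to\infty$. In that limit $p$ is fixed, while $\epsilon$ may vary. The symbols $c_p$, $C_p$ and $C_{p,\eta}$ denote positive constants that depend only on their subscripts.

**Definition 1.** The *sum query* maps a finite multiset of vectors, each of $l_p$ norm at most $\Delta_p$, to its sum. For a loss $\ell$ on $\mathbb R^d$, the minimax error is

$$\mathcal E(\ell)=\inf_{\mathcal R}\,\sup_{\mathbf x}\,\mathrm E\,\ell(Z),$$

where $\mathcal R$ ranges over all $(\epsilon,\delta)$-DP mechanisms for the sum query and $\mathbf x$ over data sets of all sizes.

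Our upper bounds hold for every query with $l_p$ GS at most $\Delta_p$. Our lower bounds hold already for the sum query, so they apply to every mechanism that is calibrated to the GS alone.

### 2.2 lower bound for all mechanisms

Among $d$ independent GG variables of order $p$ and scale $b$, the $i$th largest in absolute value is about $b\log(d/i)^{1/p}$ when $d/i$ is large. Theorem 2 says that no mechanism improves on this profile with $b=b_*$, up to the level $T$ (the proof is in Appendices A and B).

**Theorem 2.** For every $\eta\in(0,1)$ there are $T_0,c>0$, depending only on $p$ and $\eta$, such that the following holds when $T\ge T_0$. Every $(\epsilon,\delta)$-DP mechanism for the sum query has a data set on which, with probability at least $1-e^{-cL}$,

$$|Z|_{(i)}\ge(1-\eta)\,b_*\,t_i^{1/p}\qquad\text{for all } i \text{ with } t_i\ge T_0 .$$

A heuristic explains the shape. Suppose that $\Delta_p=1$ and the errors are independent with tails $e^{-V(y)}$. Any $k=L/V(y)$ given coordinates all exceed $y$ with probability $e^{-L}$, which is too large to be ignored. Shifting each of them by $k^{-1/p}$ then causes a privacy loss of $k^{1/q}V'(y)$. Hence $V'\le\epsilon(V/L)^{1/q}$, and the largest solution with $V(0)=0$ is $V(y)=(y/b_*)^p$.

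The proof has to allow arbitrary dependence. It also has to work when $V$ is comparable to $L$, where rounding $k$ to an integer would lose a constant factor. We therefore shift coordinates at several levels at once, and choose the levels by a bin packing argument. For the largest error alone, the usual packing argument [8] with sparse vectors gives the correct order, but not the constant $p$.

### 2.3 softly truncated GG mechanism

The construction rests on three lemmas, proved in Appendices C and D. The first reduces privacy to a tail bound on the score.

**Lemma 3.** Let $Y$ have a locally Lipschitz density $F$ on $\mathbb R^d$ with integrable gradient. Put $S=-\nabla\log F(Y)$ and $B=\epsilon b/\Delta_p$. If

$$\mathrm E(\langle S,v\rangle-B)_+\le\frac{B\delta}{2\epsilon}\qquad\text{whenever }\|v\|_p\le1,$$

then $\mathbf s+bY$ satisfies $(\epsilon,\delta)$-DP.

For $a\ge0$, let

$$f_a(y)\propto\exp\{-(|y|-a)_+^p\}.$$

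This is the GG density with a flat center of half-width $a$. For $a=0$, the next bound holds up to a constant in the exponent, as in the classical estimates of Gluskin and Kwapień [20]. The flat center brings that constant close to 1.

**Lemma 4.** For each $\eta\in(0,1/2]$ there is $a=a(p,\eta)$ such that the score $S$ of $f_a^{\otimes d}$ satisfies

$$\Pr(\langle S,v\rangle>u)\le\exp\{-(1-\eta)(u/p)^q\}$$

for all $d$, all $u\ge0$ and all $\|v\|_p\le1$.

It remains to cut the tails at level $T$. For parameters $\rho\ge0$, $n\ge1$ and $\lambda>0$, put $\nu=2^{-1/(2q)}$, $J=\lfloor\log_2n\rfloor$ and

$$n_j=n2^{-j},\qquad\lambda_j=\lambda(1-\nu)\nu^j,\qquad\rho_0=\rho,\qquad\rho_{j+1}=\rho_j+4n_j^{1/q}/\lambda_j .$$

Define the penalty

$$H(y)=\sum_{j=0}^JH_j(y),\qquad H_j(y)=\lambda_j\Big(\sum_{i=1}^d(|y_i|-\rho_j)_+^p\Big)^{1/p}.\tag{1}$$

It is $\lambda$-Lipschitz in the $l_p$ norm. Its levels play the role of the successive correction rounds in [12].

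**Lemma 5.** Let $f$ be an even positive density that is nonincreasing on $[0,\infty)$ and satisfies $d\int_{|y|>\rho}f\le n/2$. If $Y$ has density proportional to $e^{-H(y)}\prod_if(y_i)$, then

$$\mathrm E(\|Y\|_\infty-\rho)_+\le\frac{8\,n^{1/q}}{(1-\nu)^2\lambda}.$$

**Definition 6.** Fix $\eta\in(0,1/2]$. The *softly truncated GG mechanism* releases $\mathbf s+bY$, where $Y$ has density proportional to $\Theta(y)\prod_if(y_i)$. When $L<d$, take $f=f_a$ with $a=a(p,\eta)$, and set

$$L'=L+\log(8/\eta),\qquad b=\frac{p\,\Delta_p\,L'^{\,1/q}}{(1-\eta)^2\epsilon}.$$

The remaining choices are as follows.

- **a)** If $L\le\log(d/L)$, then $\Theta(y)=\prod_i\chi(y_i)^2$, where $\chi(y)=\min\{1,(\rho+1-|y|)_+\}$ and $\rho=a+L'^{\,1/p}$.
- **b)** If $\log(d/L)<L<d$, then $\Theta=e^{-H}$, with $\rho=a+T^{1/p}$, $n=2L$ and $\lambda=\eta\epsilon b/\Delta_p$.
- **c)** If $L=d$, then $f(y)=e^{-|y|}/2$, $b=2\Delta_pd^{1/q}/\epsilon$ and $\Theta=e^{-H}$, with $\rho=0$, $n=2d$ and $\lambda=d^{1/q}$.

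Case a) adds independent bounded noise. Its density vanishes continuously at the boundary, as in [11], because a jump would leak privacy under shifts spread over many coordinates. In case c) we have $T=0$, so no GG tail is left, and the mechanism satisfies pure DP.

**Theorem 7.** The softly truncated GG mechanism satisfies $(\epsilon,\delta)$-DP for every query with $l_p$ GS at most $\Delta_p$, and

$$\mathrm E\max_{1\le i\le d}\Big(\frac{|Z|_{(i)}}b-t_i^{1/p}\Big)_+\le C_{p,\eta}.$$

The proof is in Appendix E.

### 2.4 minimax maximum error

As $T\to\infty$, the ratio $b/b_*$ tends to $(1-\eta)^{-2}$. Theorems 2 and 7 therefore match at all ranks $i$ with $d/i$ large. Taking $i=1$, where $t_1=T$, and then letting $\eta\to0$ gives our main result.

**Theorem 8.** As $T\to\infty$,

$$\mathcal E(\|\cdot\|_\infty)=(1+o(1))\,\frac{p\,\Delta_p}{\epsilon}\,L^{1-1/p}\min\{L,\log(d/L)\}^{1/p}.$$

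In particular, the error stops growing with the dimension at $d=Le^L$. From there on it equals $(p+o(1))\Delta_pL/\epsilon$.

## 3 Other Measures of Error

### 3.1 symmetric norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The next result is not asymptotic, and it includes pure DP (the proof is in Appendix F).

**Theorem 9.** Let $\mathbf g=\big((1+t_i)^{1/p}\big)_{i=1}^d$. For every $d\ge1$ and every symmetric norm,

$$c_p\,b_*\|\mathbf g\|\le\mathcal E(\|\cdot\|)\le C_p\,b_*\|\mathbf g\|.$$

The mechanism of Definition 6 with $\eta=1/2$ attains the upper bound for all these norms at once. In particular, for $1\le r\le\infty$ and up to factors depending only on $p$,

$$\mathcal E(\|\cdot\|_r)\asymp\frac{\Delta_p}{\epsilon}\,d^{1/r}\,L^{1-1/p}\,\min\{r,\,L,\,\log(ed/L)\}^{1/p}.$$

### 3.2 dispersion

The constant in a fixed moment depends on the center of the error distribution as well as on its tails. Let $\mathcal F_p$ be the set of positive $C^1$ densities $f$ on $\mathbb R$ such that

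$$\int e^{-\lambda f'/f}f\le\exp\{(p-1)^{p-1}|\lambda|^p\}\qquad\text{for all }\lambda\in\mathbb R.\tag{2}$$

Let $m_{p,r}=\inf_{f\in\mathcal F_p}\int|y|^rf(y)\,dy$.

**Theorem 10.** If $f\in\mathcal F_p$ and $2\le L<d$, then adding independent noise of shape $f$ and scale $b_*$ satisfies $(\epsilon,\delta)$-DP. For fixed $1\le r<\infty$ we have $0<m_{p,r}<\infty$ and, as $T\to\infty$,

$$\mathcal E\big(d^{-1}\|\cdot\|_r^r\big)=(m_{p,r}+o(1))\,b_*^r .$$

The proof is in Appendix G. Independent noise is thus asymptotically optimal for every fixed moment, and the MSE per coordinate is of order $\Delta_p^2L^{2-2/p}/\epsilon^2$.

When $p=2$, Eqn (2) bounds the Fisher information by 2. The Cramér–Rao inequality then gives $m_{2,2}=1/2$, attained by the Gaussian density $f_0$. This agrees with the findings in [14, 15].

## 4 Comparison with the Unmodified GG Mechanisms

We return to the mechanism of [3], which adds independent GG noise with no flat center and no truncation. Part b) below shows that the order has to match the sensitivity (the proof is in Appendix H).

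**Corollary 11.**

- **a)** For $\delta>0$, the GG mechanism of order $p$ and scale $C_p\Delta_p\log(\epsilon/\delta)^{1/q}/\epsilon$ satisfies $(\epsilon,\delta)$-DP in every dimension. If $d\ge2$ and $\log d\le L\le\sqrt d$, it is minimax in every symmetric norm, up to a factor depending only on $p$.
- **b)** Fix $p'\in[1,\infty)$ with $p'\ne p$. Let $d\to\infty$ with $L\le\sqrt d$ and $L/\log d\to\infty$. For any private GG mechanism of order $p'$ for the sum query, the ratio of the expected maximum error to the minimax value is at least a constant times
$$(\log d)^{1/p'-1/p}\ \text{ if }p'<p,\qquad(L/\log d)^{1/p-1/p'}\ \text{ if }p'>p.$$
- **c)** For $p=2$ and $T\to\infty$, that ratio for the best calibrated Gaussian mechanism is $(1+o(1))\sqrt{(\log d)/T}$.

For $1<p<2$, both the Laplace and the Gaussian mechanism therefore lose unbounded factors in the regime of part b), however they are calibrated. For $p=2$, the Gaussian mechanism is asymptotically minimax for the maximum error exactly when $T/\log d\to1$.

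## 5 Discussion

We have shown that, for $1<p\le2$, privacy under $l_p$ GS forces the error to have GG tails of order $p$ and scale $b_*$ up to level $T$, and that these tails can be achieved and cut off at that level.

Liu [3] works with probabilistic DP, in which the absolute privacy loss exceeds $\epsilon$ with probability at most $\delta$. That condition implies $(\epsilon,\delta)$-DP. Conversely, under $(\epsilon,\delta)$-DP the absolute loss exceeds $(1+\eta)\epsilon$ with probability at most $2\delta/(1-e^{-\eta\epsilon})$. For fixed $\epsilon$, the asymptotic formulas in Theorems 8 and 10 therefore hold for probabilistic DP as well.

The lower bounds use data sets of unrestricted size. For small data sets, projecting onto the range of the query can reduce the error [16]. We have not optimized the terms of lower order, and they may matter at moderate $d$ and $\delta$. We do not have a closed form for $m_{p,2}$ when $p<2$. Lemma 4 uses $p\le2$ in an essential way, and we make no optimality claim for $p>2$ or for $\epsilon>1$.

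# Appendix

By scaling, we take $\Delta_p=1$.

## A A lower bound device

A *test* for a Borel set $A\subseteq\mathbb R^d$ consists of a random element $\omega$ of a finite set, shifts $v_\omega\in\mathbb R^d$, and Borel weights $w(z,\omega)\in[0,W]$. They must satisfy, for some numbers $K$ and $D$,

$$\mathrm E_\omega w(z,\omega)\ge1\ \ (z\in A),\qquad\mathrm E_\omega w(y-v_\omega,\omega)\le K\ \ (y\in\mathbb R^d),\qquad\epsilon\|v_\omega\|_p\le D.$$

The *value* of the test is $e^{1+D}(K+2We^{-L})$.

**Lemma 12.** Suppose finitely many sets are given, each with a test. Every $(\epsilon,\delta)$-DP mechanism for the sum query has a data set on which the probability that $Z$ lies in their union is at most the sum of the values.

The averaging in the proof is the standard reduction to data-independent noise (see [18]). The use of group privacy to obtain the dependence on $\delta$ follows [9].

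*Proof.* Let $\mathcal V$ be the finite set of nonzero shifts in the tests. For $v\in\mathcal V$, a *$v$-group* consists of $m=\lceil\|v\|_p\rceil$ records, each equal to $v/m$. Form a random data set with $n_v$ such groups, where the $n_v$ are independent and uniform on $\{1,\dots,N\}$, and $N\ge e^L$. Let $Z$ be the error on this random data set.

Removing one $v$-group lowers the sum by $v$. It changes the law of the data set by at most $1/N$ in total variation. Applying DP $m$ times gives the factor $e^{m\epsilon}$ and an additive term of at most $\delta e^{m\epsilon}/(e^\epsilon-1)\le e^{m\epsilon-L}$. Since $m\epsilon\le1+\epsilon\|v\|_p$, every event $Q$ satisfies

$$\Pr(Z\in Q)\le e^{1+\epsilon\|v\|_p}\{\Pr(Z-v\in Q)+2e^{-L}\}.$$

This is trivially true for $v=0$ as well. Apply it to the level sets of $w(\cdot,\omega)$, integrate, and average over $\omega$:

$$\Pr(Z\in A)\le\mathrm E\,w(Z,\omega)\le e^{1+D}\{\mathrm E\,w(Z-v_\omega,\omega)+2We^{-L}\}\le e^{1+D}(K+2We^{-L}).$$

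Sum over the tests. Some realization of the data set satisfies the resulting bound. ∎

## B Proof of Theorem 2

We need the dual form of a known fact from bin packing, that nonincreasing densities of item sizes can be packed perfectly (see [19]). We include a proof.

**Lemma 13.** Let $0<t\le M$, and let $\phi\ge0$ be a bounded Borel function on $(0,t]$. Suppose that $\sum_i\phi(u_i)\le\Phi$ for every finite list in $(0,t]$ with $\sum_iu_i\le M$. Then every nonincreasing $\psi\ge0$ satisfies

$$\int_0^t\phi(u)\psi(u)\,du\le\frac\Phi M\int_0^tu\,\psi(u)\,du .$$

*Proof.* By integration over level sets, it suffices to take $\psi=\mathbf 1_{(0,s)}$ with $s\le t$.

For each $m\ge2$ there are $m$ uniform variables on $(-1,1)$ with sum zero. Indeed, one can concatenate pairs $(U,-U)$ and, if $m$ is odd, one triple $(U,\ U-\operatorname{sgn}U,\ \operatorname{sgn}U-2U)$.

Take $m=\lfloor2M/s\rfloor\ge2$ and $s'=2M/m-s\in[0,s/2]$. The interval $(s',s)$ has midpoint $M/m$, so there are $m$ uniform variables on it with sum $M$. Taking expectations in the hypothesis gives

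$$\int_{s'}^s\phi\le\frac\Phi m(s-s')=\frac\Phi M\int_{s'}^su\,du .$$

Repeat with $s'$ in place of $s$ for as long as $s'>0$, and sum. ∎

**Parameters.** Put $\theta=\eta/6$. The sums $\Sigma_n=\sum_{j=1}^{n-1}j^{1/(2p)}(j+1)^{1/(2p)-1}$ are asymptotic to $pn^{1/p}$. Fix $n\ge2$ with $\Sigma_n^2\ge(1-\theta)p^2n^{2/p}$, and put $\zeta=\theta/(4n)$. We take $T_0\ge4n$ and enlarge it at the end.

Fix a level $t\in[T_0/2,\,(1-\theta)T]$. For $1\le j<n$, put

$$\gamma=t/n\ge2,\qquad h_j=\zeta b_*(j\gamma)^{1/p}.$$

For $z\in\mathbb R^d$, let $N_z(s)=\#\{i:|z_i|\ge s\}$ and $m_z(u)=|z|_{(\lceil de^{-u}\rceil)}$. Then $N_z(m_z(u))\ge de^{-u}$, while $N_z(s)<de^{-u}$ for $s>m_z(u)$. We construct tests for a finite cover of

$$A_t=\{z:\ m_z(t)\le(1-5\theta)b_*t^{1/p}\}.$$

**Step 1: a steep step in each block.** Let $z\in A_t$ and $g_j=m_z(j\gamma)-m_z((j-1)\gamma)$. Since $n\zeta\le\theta$,

$$\sum_{j=1}^{n-1}(g_j+h_j)\le(1-4\theta)b_*t^{1/p}.\tag{B.1}$$

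Let $U_j(s)$ be $\log(d/N_z(s))$ clipped to $[(j-1)\gamma,\,j\gamma]$. It equals $(j-1)\gamma$ at $s=m_z((j-1)\gamma)$. It equals $j\gamma$ after $\lfloor g_j/h_j\rfloor+1$ further steps of length $h_j$. One of these steps, from $\tau_j\ge0$ to $\tau_j+h_j$, therefore increases $U_j$ by at least

$$G_j=\frac{\gamma h_j}{g_j+h_j}>0 .$$

Because the increase is positive, $U_j(\tau_j)$ is not clipped from above, and $U_j(\tau_j+h_j)$ is not clipped from below. So the integers $\alpha_j=\lceil U_j(\tau_j)\rceil$ and $\beta_j=\lfloor U_j(\tau_j+h_j)\rfloor$ lie in $[0,t]$ and satisfy

$$N_z(\tau_j)\ge de^{-\alpha_j},\qquad N_z(\tau_j+h_j)\le de^{-\beta_j},\qquad\alpha_j\le j\gamma+1,\qquad\beta_j-\alpha_j\ge G_j-2.\tag{B.2}$$

**Step 2: packing the blocks.** Put $M=(1-\theta)L\ge t$. Choose integers $k_j\ge0$ that maximize $\Phi=\sum_jk_jG_j$ subject to $\sum_jk_jj\gamma\le M$.

Let $\phi=G_j$ on $(j\gamma,(j+1)\gamma]$ and $\phi=0$ on $(0,\gamma]$. This function satisfies the hypothesis of Lemma 13. Use the lemma with $\psi(u)=u^{1/p-2}$, and then the Cauchy–Schwarz inequality and Eqn (B.1):

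$$\begin{aligned}
\Phi&\ge\frac M{pt^{1/p}}\sum_jG_j\,\gamma\,((j+1)\gamma)^{1/p-2}
=\frac{M\zeta b_*\gamma^{2/p}}{pt^{1/p}}\sum_j\frac{j^{1/p}(j+1)^{1/p-2}}{g_j+h_j}\\
&\ge\frac{M\zeta\,\Sigma_n^2}{p(1-4\theta)n^{2/p}}\ge\frac{(1-\theta)^2}{1-4\theta}\,p\zeta L\ge(1+2\theta)\,p\zeta L .
\end{aligned}$$

Put $k=\sum_jk_j\le L/\gamma$. By Eqn (B.2),

$$\sum_jk_j\alpha_j\le(1-\theta)L+k,\qquad\sum_jk_j(\beta_j-\alpha_j)\ge(1+2\theta)p\zeta L-2k.\tag{B.3}$$

Make all the choices above by a fixed rule, so that they are Borel functions of $z$. Call $(k_j,\alpha_j,\beta_j)_{j<n}$ the *pattern* of $z$. There are at most $(L+1)^{3n}$ patterns.

**Step 3: a test for each pattern.** Fix a pattern that occurs, and let $A$ be the set of $z\in A_t$ with that pattern. Let $j(1),\dots,j(k)$ list each $j$ exactly $k_j$ times.

Let $\omega=(I_l,\sigma_l)_{l\le k}$ consist of independent uniform indices in $\{1,\dots,d\}$ and independent uniform signs. If the indices are distinct, let $v_\omega$ have entry $\sigma_lh_{j(l)}$ at $I_l$ and zeros elsewhere. Otherwise let $v_\omega=0$. Then

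$$\epsilon\|v_\omega\|_p\le\epsilon\zeta b_*L^{1/p}=p\zeta L=:D.$$

Put $W=4^k\exp(\sum_jk_j\alpha_j)$. Let $w(z,\omega)=W$ if $z\in A$, the indices are distinct, and $\sigma_lz_{I_l}\ge\tau_{j(l)}(z)$ for all $l$. Otherwise let $w(z,\omega)=0$. We check the two conditions on $w$, using $de^{-t}\ge L\ge2k$.

First let $z\in A$. Given the earlier pairs, there are at least $de^{-\alpha_{j(l)}}-k\ge de^{-\alpha_{j(l)}}/2$ admissible values of $(I_l,\sigma_l)$, out of $2d$. Hence $\mathrm E_\omega w(z,\omega)\ge1$.

Next fix $y$, and suppose that $w(z,\omega)>0$ for $z=y-v_\omega$. Writing $j=j(l)$, we have $\sigma_ly_{I_l}\ge\tau_j(z)+h_j>0$. So $\sigma_l$ is the sign of $y_{I_l}$. Since $y$ and $z$ differ in only $k$ coordinates,

$$N_y(|y_{I_l}|)\le N_z(\tau_j(z)+h_j)+k\le2de^{-\beta_j}.$$

For any $s\ge0$, at most $s$ indices $i$ satisfy $N_y(|y_i|)\le s$. Thus $(I_l,\sigma_l)$ lies in a set of probability at most $e^{-\beta_{j(l)}}$ that depends only on $y$ and the pattern. The second condition therefore holds with $K=W\exp(-\sum_jk_j\beta_j)$.

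By Eqn (B.3),

$$K\le e^{4k-(1+2\theta)p\zeta L},\qquad W\le e^{3k+(1-\theta)L}.$$

Since $p\zeta\le\theta/2$ and $\zeta\le1/4$, the value of the test is at most $3\exp(1+4k-2\theta\zeta L)$. Here $k\le2nL/T_0$.

**Step 4: all ranks at once.** Use the levels $t=(1-\theta)^mT$, with integer $m\ge1$, that are at least $T_0/2$. There are at most $\theta^{-1}\log L$ of them. The values of all the tests sum to at most

$$3\,\theta^{-1}(\log L)(L+1)^{3n}\exp(1+8nL/T_0-2\theta\zeta L).$$

Because $L\ge T_0$, this is at most $e^{-\theta\zeta L}$ when $T_0$ is large enough. By Lemma 12, there is a data set on which $Z$ avoids all these sets $A_t$ with probability at least $1-e^{-\theta\zeta L}$.

If $t_i\ge T_0$, one of the levels $t$ lies in $[(1-\theta)t_i,\,t_i]$, and $i\le de^{-t}$. On the event just described,

$$|Z|_{(i)}\ge m_Z(t)>(1-5\theta)b_*t^{1/p}\ge(1-6\theta)b_*t_i^{1/p}.\qquad∎$$

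## C Proofs of Lemmas 3 and 4

*Lemma 3.* For an event $Q$ and $\|v\|_p\le1$, put $P(u)=\int_QF(y-uv/b)\,dy$. This function is absolutely continuous. We have $-\partial_vF=\langle S,v\rangle F$ where $F>0$, and $\nabla F=0$ almost everywhere on $\{F=0\}$. The hypothesis therefore gives

$$P'\le b^{-1}\{BP+B\delta/(2\epsilon)\}=\epsilon P+\delta/2 .$$

Hence $P(1)\le e^\epsilon P(0)+\delta(e^\epsilon-1)/(2\epsilon)\le e^\epsilon P(0)+\delta$. ∎

*Lemma 4.* For $\eta\in[0,1/2]$ put $\kappa=\{(p-1)/(1-\eta)\}^{p-1}$. Direct differentiation shows that

$$\sup_{\lambda\ge0}\,(\lambda u-\kappa\lambda^p)=(1-\eta)(u/p)^q\qquad(u\ge0).\tag{C.1}$$

Now let $\eta>0$. The score of $f_a$ is $S_1=p\operatorname{sgn}(y)(|y|-a)_+^{p-1}$. For $\lambda>0$,

$$\mathrm Ee^{\pm\lambda S_1}=1+\frac{I(\lambda)}{a+\Gamma(1+1/p)},\qquad I(\lambda)=\int_0^\infty\{\cosh(\lambda pu^{p-1})-1\}e^{-u^p}du.\tag{C.2}$$

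Eqn (C.1) gives $\lambda pu^{p-1}\le\kappa\lambda^p+(1-\eta)u^p$, so $I(\lambda)\le e^{\kappa\lambda^p}\int_0^\infty e^{-\eta u^p}du$. For $\lambda\le1$ we also have $I(\lambda)\le\lambda^2I(1)\le\lambda^pI(1)$, because $p\le2$. It follows that

$$a(p,\eta):=\sup_{\lambda>0}\frac{I(\lambda)}{e^{\kappa\lambda^p}-1}<\infty .$$

With this $a$, Eqn (C.2) gives $\mathrm Ee^{\lambda S_1}\le e^{\kappa|\lambda|^p}$ for all real $\lambda$. By independence, $\mathrm Ee^{\lambda\langle S,v\rangle}\le e^{\kappa|\lambda|^p}$ when $\|v\|_p\le1$. Markov's inequality and Eqn (C.1) finish the proof. ∎

## D Proof of Lemma 5

Harris's inequality [21] states that a nondecreasing function and a nonincreasing function of independent real variables are nonpositively correlated. We apply it to the absolute values of the coordinates, in the following form.

**(M)** Multiply a product of even densities by a nonincreasing function of $(|y_1|,\dots,|y_d|)$ and renormalize. This does not increase the mean of any nonnegative nondecreasing function of $(|y_1|,\dots,|y_d|)$.

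Let $N_j=\#\{i:|Y_i|>\rho_j\}$, and write $H_j=H_j(Y)$. Condition on the set of these $N_j$ coordinates, on their signs, and on all the other coordinates. The vector $u$ of excesses over $\rho_j$ then has density proportional to $e^{-\lambda_j\|u\|_p}$ times a coordinatewise nonincreasing function. In polar coordinates, given the direction of $u$, the density of $H_j$ is proportional to $s^{N_j-1}e^{-s}$ times a nonincreasing function of $s$.

Given $N_j$, the variable $H_j$ is therefore stochastically dominated by a Gamma variable of shape $N_j$ and unit scale. A Gamma variable of shape $n_j$ has mean and variance $n_j$, and $s\le2(s-n_j)^2/n_j$ for $s\ge2n_j$. Hence

$$\mathrm E[H_j;\ N_j\le n_j,\ H_j>2n_j]\le2.\tag{D.1}$$

Under the product density, $N_0$ is binomial with mean $\mu\le n/2$, and $N_0\le4(N_0-\mu)^2/n$ on $\{N_0>n\}$. The Gamma domination and (M) give

$$\mathrm E[H_0;\ N_0>n]\le\mathrm E[N_0;\ N_0>n]\le2.\tag{D.2}$$

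By the definition of $\rho_{j+1}$, we have $H_j\ge4n_j^{1/q}N_{j+1}^{1/p}$. So $H_j\le2n_j$ implies $N_{j+1}\le2^{-p}n_j\le n_{j+1}$. If none of the events in Eqns (D.1) and (D.2) occurs, induction gives $N_{J+1}\le n_{J+1}<1$, that is, $\|Y\|_\infty\le\rho_{J+1}$.

On each of those events we use the bound $\|Y\|_\infty\le\rho_j+H_j/\lambda_j$ for the corresponding $j$. Since $n_j\ge1$ for $j\le J$,

$$\mathrm E(\|Y\|_\infty-\rho)_+\le\rho_{J+1}-\rho+\sum_{j=0}^J\frac4{\lambda_j}\le2(\rho_{J+1}-\rho)\le\frac{8n^{1/q}}{(1-\nu)^2\lambda}.\qquad∎$$

## E Proof of Theorem 7

The inequality $(s+u)^p\ge s^p+u^p$ for $s,u\ge0$ implies

$$\int_{|y|>a+t^{1/p}}f_a\le e^{-t}\qquad(t\ge0).\tag{E.1}$$

**Privacy.** Let $B=\epsilon b$ and $\|v\|_p\le1$. Write the score as $S+S'$, where $S$ comes from $\prod_if(y_i)$ and $S'$ from $\Theta$.

In case c), $|\langle S+S',v\rangle|\le\|v\|_1+d^{1/q}\le B$. Lemma 3 gives pure DP.

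In cases a) and b), $\delta/\epsilon=e^{-L}$. Under the product density, Lemma 4 gives $\Pr(\langle S,v\rangle>u(1-\eta)B)\le e^{-uL'}$ for $u\ge1$. Integrating,

$$\mathrm E(\langle S,v\rangle-(1-\eta)B)_+\le Be^{-L'}/L'\le Be^{-L}/4.\tag{E.2}$$

With or without the factor $\Theta$, the signs of the coordinates are uniform and independent of the absolute values. The average of the integrand in Eqn (E.2) over the signs is even and convex in each $S_i$. It is therefore nondecreasing in $|S_i|$, and hence in $|Y_i|$. By (M), Eqn (E.2) also holds under the law of $Y$.

In case b), $|\langle S',v\rangle|\le\eta B$, so Lemma 3 applies.

In case a), the variables $S_i'=-2\chi'(Y_i)/\chi(Y_i)$ are independent and symmetric. By Eqn (E.1),

$$\mathrm E(S_i')^2=\frac{4\int(\chi')^2f_a}{\int\chi^2f_a}\le8e^{-L'}=\eta e^{-L}.$$

Use $(u-\eta B)_+\le u^2/(4\eta B)$, $\|v\|_2\le1$ and $B\ge1$. This gives $\mathrm E(\langle S',v\rangle-\eta B)_+\le Be^{-L}/4$. Adding this to Eqn (E.2) verifies the hypothesis of Lemma 3.

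**Accuracy.** In all three cases,

$$\mathrm E(\|Y\|_\infty-T^{1/p})_+\le C_{p,\eta}.\tag{E.3}$$

In case a), this follows from $\|Y\|_\infty\le a+1+L'^{\,1/p}$ and $T=L$. In cases b) and c), it follows from Lemma 5, whose hypothesis holds in case b) by Eqn (E.1). In case c) all $t_i$ vanish, and we are done.

In the other two cases, put

$$\xi=\max_i\big\{(|Y|_{(i)}-a)_+^p-\log(d/i)\big\}_+ .$$

Under the product density, Eqn (E.1) gives, for $u\ge2$,

$$\Pr(\xi>u)\le\sum_{i=1}^d\binom di\Big(\frac id\,e^{-u}\Big)^i\le\sum_{i\ge1}e^{i(1-u)}\le2e^{1-u}.$$

Thus $\mathrm E\xi\le3$, and by (M) the same holds under the law of $Y$. Since $|Y|_{(i)}\le a+\log(d/i)^{1/p}+\xi^{1/p}$, this and Eqn (E.3) prove the theorem. ∎

## F Proof of Theorem 9

A symmetric norm is monotone in the sorted absolute coordinates. The upper bound follows from Theorem 7, because $b\le C_pb_*$ when $\eta=1/2$.

For the lower bound, take $T_0\ge2$ from Theorem 2 with $\eta=1/2$, enlarged so that $e^{-cT_0}\le1/2$. Let $\mathbf 1$ be the vector of ones.

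*Case 1: $T\ge T_0$.* Theorem 2 applies to all ranks $i\le m=\lfloor de^{-T_0}\rfloor$, and $m\ge de^{-T_0}/2$. Split the nonincreasing vector $\mathbf g$ into blocks of length $m$. Then $\|\mathbf g\|$ is at most $\lceil d/m\rceil$ times the norm of its first block, padded with zeros. The lower bound follows.

When $T<T_0$, we have $\|\mathbf g\|\le C_p\|\mathbf 1\|$. It then suffices to prove the lower bound $c_pL^{1/q}\|\mathbf 1\|/\epsilon$. Put $L_1=Le^{-T_0}$.

*Case 2: $T<T_0\le L_1$.* The mechanism also satisfies $(\epsilon,\epsilon e^{-L_1})$-DP, and $\log(d/L_1)\ge T_0$. Case 1 with these parameters gives the required bound.

*Case 3: $T<T_0$ and $L_1<T_0$.* Now $L\le C_p$. The output laws on neighbors are at total variation distance at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le5\epsilon/6$. Use the random data set of Appendix A, with $\mathcal V$ the standard basis and $N$ large. Then $Z_i$ and $Z_i-1$ are at distance at most $0.9\epsilon$ for every $i$.

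With $m=\lfloor1/\epsilon\rfloor$, it follows that $\Pr(-m/2<Z_i\le m/2)\le0.9$, so $\mathrm E|Z_i|\ge1/(40\epsilon)$. Jensen's inequality gives $\mathrm E\|Z\|\ge\|\mathbf 1\|/(40\epsilon)$.

*The $l_r$ norms.* We show that $\|\mathbf g\|_r\asymp d^{1/r}\min\{r,1+T\}^{1/p}$. The upper estimate follows from $t_i\le T$ and, for finite $r$,

$$d^{-1}\sum_i(1+\log(d/i))^{r/p}\le\int_0^\infty(1+u)^{r/p}e^{-u}du\le(C_pr)^{r/p}.$$

For the lower estimate, put $t=\min\{r-1,T\}$. At least $de^{-t}/2$ of the $t_i$ are at least $t$. ∎

## G Proof of Theorem 10

**Upper bound.** Let $f\in\mathcal F_p$. Eqn (2) and Eqn (C.1) with $\eta=0$ give $\Pr(\langle S,v\rangle>u)\le e^{-(u/p)^q}$ for $\|v\|_p\le1$. With $B=pL^{1/q}$, it follows that $\mathrm E(\langle S,v\rangle-B)_+\le Be^{-L}/L$. So Lemma 3 applies when $2\le L<d$.

A symmetric score bounded by $s$ has log moment generating function at most $\min\{s|\lambda|,\,s^2\lambda^2/2\}\le|s\lambda|^p$. A logistic density of large enough scale therefore belongs to $\mathcal F_p$, and $m_{p,r}<\infty$. Theorem 9 for the $l_1$ norm forces $m_{p,r}>0$.

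**Lower bound, step 1: a separating function.** Fix $0<m<m_{p,r}$, and let $\mu$ be a probability measure with $\int|y|^rd\mu\le m$. Let $k$ be a centered logistic density, narrow enough that $f=\mu*k$ has $r$th moment below $m_{p,r}$. The density $f$ is positive and smooth. Its score $S=-f'/f$ is bounded, because $k'/k$ is bounded.

Since $f\notin\mathcal F_p$, there is $\lambda$ with

$$\Lambda:=\log\int e^{\lambda S}f>(p-1)^{p-1}|\lambda|^p.$$

Put $\phi_0=e^{\lambda S-\Lambda}$ and $\phi=\phi_0*k$. The functions $\phi$, $1/\phi$, $\phi'$ and $\phi''$ are bounded and continuous. Fubini's theorem gives $\int\phi\,d\mu=1$ and $\int\phi'd\mu=\int\phi_0Sf$.

Let $\mathrm{ent}(u)=u\log u-u+1\ge0$. By Jensen's inequality and Eqn (C.1) with $\eta=0$,

$$\int\mathrm{ent}(\phi)\,d\mu\le\int\mathrm{ent}(\phi_0)f=\lambda\int\phi'd\mu-\Lambda<\Big|\frac1p\int\phi'd\mu\Big|^q .$$

Reflecting the real line if necessary, assume $\int\phi'd\mu>0$. Choose $\alpha<\int\phi'd\mu$ and $\beta>\int\mathrm{ent}(\phi)\,d\mu$ with $\alpha>p\beta^{1/q}$. Then choose $\theta\in(0,1)$ and $\zeta>0$ so small that

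$$(1-\theta)(\alpha-\zeta\|\phi''\|_\infty)>p\beta^{1/q},\qquad p\zeta\beta^{-1/p}\le\theta/4.\tag{G.1}$$

Let $\mathcal O_\mu$ be the set of probability measures $\mu'$ with

$$\int\phi'd\mu'>\alpha,\qquad\int\mathrm{ent}(\phi)\,d\mu'<\beta,\qquad\int\phi\,d\mu'<1+\theta .$$

It is a weakly open neighborhood of $\mu$.

**Step 2: a test.** Let $A$ be the set of $z$ for which the empirical law of the numbers $z_i/b_*$ lies in $\mathcal O_\mu$. Put $\tau=(1-\theta)L/(\beta d)$, which tends to zero as $T\to\infty$.

Let $\omega\in\{0,1\}^d$ have independent Bernoulli$(\tau)$ entries. Set $v_\omega=\zeta b_*\omega$ if $\sum_i\omega_i\le L/\beta$, and $v_\omega=0$ otherwise. We can take $D=p\zeta\beta^{-1/p}L$. With $\phi_i=\phi(z_i/b_*)$, define

$$R(z,\omega)=\prod_i\phi_i^{\,\omega_i}\Big(\frac{1-\tau\phi_i}{1-\tau}\Big)^{1-\omega_i}.$$

This is the likelihood ratio of independent Bernoulli$(\tau\phi_i)$ entries against the law of $\omega$. Under that tilted law, and for $z\in A$:

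- $\log R$ has mean $\tau\sum_i\mathrm{ent}(\phi_i)+O(\tau^2d)\le(1-\theta)L+o(L)$;
- $\sum_i\omega_i$ has mean at most $(1-\theta^2)L/\beta$;
- both have variance $O(L)$, uniformly in $z$.

Let $w=2R$ when $z\in A$, $\log R\le(1-\theta/2)L$ and $\sum_i\omega_i\le L/\beta$. Otherwise let $w=0$. By Chebyshev's inequality, $\mathrm E_\omega w(z,\omega)\ge1$ on $A$ for large $T$. We can take $W=2e^{(1-\theta/2)L}$.

Now fix $y$. If no point $y-\zeta b_*\omega$ lies in $A$, then $\mathrm E_\omega w(y-v_\omega,\omega)=0$. Otherwise, the mean value theorem gives

$$\sum_i\{\phi(y_i/b_*)-\phi(y_i/b_*-\zeta)\}\ge d\zeta(\alpha-\zeta\|\phi''\|_\infty).$$

Dropping the restrictions in the definition of $w$, we obtain

$$\mathrm E_\omega w(y-v_\omega,\omega)\le2\prod_i\{1-\tau\phi(y_i/b_*)+\tau\phi(y_i/b_*-\zeta)\}\le2e^{-\tau d\zeta(\alpha-\zeta\|\phi''\|_\infty)}=:K.$$

The first inequality in Eqn (G.1) gives $e^DK\to0$, and the second gives $e^{D-L}W\to0$. So the value of the test tends to zero.

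**Step 3: compactness.** The set $\{\mu:\int|y|^rd\mu\le m\}$ is weakly compact, so finitely many of the $\mathcal O_\mu$ cover it. By Lemma 12, every mechanism has a data set on which $d^{-1}\|Z\|_r^r>mb_*^r$ with probability $1-o(1)$. Let $m\uparrow m_{p,r}$. ∎

## H Proof of Corollary 11

**Part a).** Take $\eta=1/2$ in Appendix C, and put $m=\max\{1,\,a(p,1/2)/\Gamma(1+1/p)\}$. For the density $f_0$, Eqn (C.2) and Bernoulli's inequality give

$$\mathrm Ee^{\lambda S_1}\le1+m(e^{\kappa|\lambda|^p}-1)\le e^{m\kappa|\lambda|^p}.$$

So $S/m^{1/p}$ satisfies the bound of Lemma 4. As in Eqn (E.2), Lemma 3 applies with $B=4pm^{1/p}\log(16\epsilon/\delta)^{1/q}$, and with any larger $B$.

In the stated range, $T\ge(\log d)/2$, so $\log(d/i)\le2t_i$. The bound on $\xi$ in Appendix E, with $a=0$, then matches the lower bound of Theorem 9.

**Part b).** Let $b'$ be the scale. The expected maximum error is of order $b'(\log d)^{1/p'}$, and the minimax value is of order $b_*(\log d)^{1/p}$. Theorem 9 for the $l_1$ norm shows that $b'$ is at least a constant times $b_*$. This settles the case $p'<p$.

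For $p'>p$, apply group privacy to $m=\lfloor(L-2)/\epsilon\rfloor$ copies of the first basis vector:

$$\tfrac12=\Pr(Z_1>0)\le e^{m\epsilon}\{\Pr(Z_1>m)+e^{-L}\}\le e^{L-(m/b')^{p'}}+e^{-2}.$$

Thus $(m/b')^{p'}\le L+2$. So $b'$ is at least a constant times $L^{1-1/p'}/\epsilon$, which gives the claim.

**Part c).** By Theorem 10, the scale $b_*$ suffices. Since $m_{2,2}=1/2$, every private scale is at least $(1-o(1))b_*$. The expected maximum error at the best scale is therefore $(1+o(1))b_*\sqrt{\log d}$. Compare this with Theorem 8. ∎
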